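# Baseline regions in high dimensions: optimal estimation and the computational value of replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the region on which a regression function of $q$ covariates stays at its baseline value, when $q$ may be nearly as large as the number $n$ of covariate values. The design is Gaussian, the region is a polytope with a fixed number of facets, and $m$ responses are observed at each covariate value. Outside the region the function need not be smooth, monotone or of low-dimensional form. Given a bounded number of replicates, we construct a polynomial-time estimate that locates each facet at the minimax rate $q/n+\{q/(mn)\}^{1/(2p+1)}$. Here $p$ is the unknown order at which the function takes off from that facet, and it need only hold on two thirds of the facet. Replicates are essential to the computation. If $\gamma$ measures the size of the effect, a large multiple of $\gamma^{-1/2}$ replicates suffices. With a small multiple, statistical query algorithms and low-degree polynomials can fail at any prescribed polynomial sample size. The method allows heteroscedastic or binary responses and an unknown baseline value.

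## 1. Introduction

Subjects in toxicological and environmental studies are often exposed to many agents at once. Suppose that the agents act through a few mechanisms, each of which is inactive until a weighted total dose passes a threshold. The mean response $\mu$ then equals a baseline value $\tau_0$ on a polytope $S_0$ and exceeds it elsewhere. The polytope is the set of safe exposures. Little is usually known about the response outside it, where all the agents may interact.

For one covariate, Mallik et al. (2011) estimated $S_0$ by fitting a stump to $p$-values and proved consistency without assuming an order of take-off. They suggested that the idea should extend to many covariates, where this order can vary along the boundary of $S_0$. They also examined how a budget $N=mn$ should be divided between covariate values and replicates. Mallik, Banerjee & Sen (2013) obtained the univariate rate $n^{-1/(2p+1)}$ at a cusp of order $p$. Mallik, Banerjee & Woodroofe (2013) treated convex regions in the plane, and noted that efficient computation in higher dimensions was unclear. Brunel (2013) studied polytopes in fixed dimension when $\mu$ is an indicator.

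The efficient methods available in high dimensions come from learning theory. Vempala (2010) and Diakonikolas, Kane & Stewart (2018) learn polytopes under a Gaussian design from labels that are exact or rarely corrupted. For a single half-space through the origin, Diakonikolas et al. (2021) and Zhang & Li (2021) allow a signal that vanishes near the boundary, with sample sizes that in general exceed the optimal ones. The closest model to ours is that of Diakonikolas, Ren & Zarifis (2024), in which a binary response is constant on one half-space. If the smaller side has probability $\alpha$, their algorithm uses $q^{O\{\log(1/\alpha)\}}$ observations times a factor quasi-polynomial in the accuracy. They prove a corresponding statistical query lower bound; see also Diakonikolas et al. (2022). We know of no polynomial-time method that attains the minimax rate for a continuous take-off of unrestricted form, even for one half-space.

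This paper gives such a method for polytopes. It requires only $n/q\to\infty$, adapts separately to each facet, and loses no logarithmic factor when $q\ge(\log n)^3$. We also determine the order of the number of replicates at which the problem becomes tractable, within two standard models of computation. Statistical benefits of repeated labels have been studied by Cheng, Asi & Duchi (2022). The benefit found here is computational, since a bounded number of replicates does not change the minimax rate.

Fitting a stump directly would require a non-convex search over all polytopes. We use replicates to confine that search to a subspace of bounded dimension, which gives a rough estimate. Near a facet of the rough estimate, the inequality $\mu\ge\tau_0$ makes a suitable population criterion convex, whatever the shape of $\mu$. Stochastic gradient steps on shrinking windows then reach the optimal rate.

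## 2. Formulation and Methodology

### 2.1. Problem Formulation

We observe $n$ independent copies of $(X,Y_1,\ldots,Y_m)$, where
$$X\sim N(0,I_q),\qquad Y_j=\mu(X)+\epsilon_j .$$
Write $P(S)=P(X\in S)$. For unit vectors $w_1,\ldots,w_K$ and real $d_1,\ldots,d_K$, put
$$\beta_k=(w_k,d_k),\quad u_k(x)=w_k^\top x-d_k,\quad u(x)=\max_k u_k(x),\quad S_0=\{x:u(x)\le0\}.$$
We make the following assumptions, in which $K$, $a>0$ and $\gamma\in(0,1]$ are fixed and known.

(a) The function $\mu$ is measurable with values in $[0,1]$. Given $X$, the errors are independent, with mean zero and fourth moment at most one.

(b) $P(S_0)\ge a$. For each $k$, the probability that $X$ violates the $k$th inequality and no other is at least $a$.

(c) $\mu=\tau_0$ on $S_0$, and $\mu(x)\ge\tau_0+\gamma e^{-1/u(x)}$ outside $S_0$.

Assumption (b) implies $|d_k|\le D=\Phi^{-1}(1-a)$. Assumption (c) holds for some $\gamma$ whenever $\mu-\tau_0\ge c\min(u,1)^p$ outside $S_0$, however large $p$ is. The error distribution may depend on $X$.

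Let $X^k$ have the law of $X$ given $u_k(X)=0$. A non-decreasing $\psi\ge0$ is called a *profile* of a function $g$ on facet $k$ if
$$P\{g(X^k+tw_k)\ge\psi(t)\mid X^k\in S_0\}\ge 2/3\qquad(0<t\le1).\tag{1}$$
A profile ignores the third of the facet on which $g$ rises most slowly.

Except in Theorem 5, limits are taken as
$$n/q\to\infty,\qquad q\ge(\log n)^3 .$$
Everything other than $K,a,\gamma$ may vary with $n$, so the results are uniform over the model. For smaller $q$, one can append independent normal covariates, and the upper bounds hold with $(\log n)^3$ in place of $q$.

### 2.2. Dose-Response Setting

For fixed $m$, an approximate $p$-value need not have mean exactly $1/2$ on $S_0$. We use two scores that behave like $p$-values but are exactly centred there when $\tau=\tau_0$.

Let $m\ge m_0=\lceil C_*\gamma^{-1/2}\rceil$, where $C_*\ge2$. Define a polynomial $Q$ of degree $m_0-1$, and coefficients $\alpha_j$, by
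$$Q(\sin^2\vartheta)=\Big\{\frac{\sin(m_0\vartheta)}{m_0\sin\vartheta}\Big\}^2,\qquad 1-Q(t)=\sum_{j=1}^{m_0-1}\alpha_jt^j .$$
Let $\bar Y'$ and $\bar Y''$ be the means of two disjoint groups of $\lfloor m/2\rfloor$ replicates. The scores are
$$U(\tau)=\sum_{j=1}^{m_0-1}\alpha_j\prod_{i\le j}(Y_i-\tau),\qquad V(\tau)=\frac{m^{1/2}(\bar Y'-\tau)}{\max(1,\,m^{1/2}|\bar Y''-\tau|)} .$$
The conditional mean of $U(\tau_0)$ is close to the indicator of $S_0^c$. That of $V(\tau_0)$ is of order $\min\{1,m^{1/2}(\mu-\tau_0)\}$. Both scores are evaluated at an estimate $\hat\tau$, discussed in Section 2.4. The constants $C_*,C_1,s,L,\delta,h^*$ in this section depend only on $(K,a)$ and are fixed in the Appendix.

The basic operation is an *update* of one facet. It takes a current value $(v,b)$ for $\beta_k$, current values $(v_i,b_i)$ for the other facets, a radius $h$ and a level $\kappa$. It uses $\nu$ observations of $(X,R)$, where $R$ is a score with $E(R^4\mid X)\le M^4$. Put
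$$T=v^\top X-b,\qquad Z=X-(v^\top X)v,\qquad W=(1,Z),$$
$$\Omega=\{z\perp v:\ v_i^\top(bv+z)\le b_i-s\ \text{ for all } i\ne k\},\qquad \omega=1(|T|\le Lh,\ Z\in\Omega).$$
Thus $\omega$ selects a thin window around facet $k$, away from the other facets. Starting at $\theta_1=0$, compute
$$\theta_{t+1}=\Pi(\theta_t-\eta G_t),\qquad G_t=\omega_t\{R_t1(T_t<\theta_t^\top W_t)-\kappa\}W_t\qquad(t=1,\ldots,\nu).\tag{2}$$
Here $\eta=M^{-1}\{h/(\nu q)\}^{1/2}$, and $\Pi$ projects onto the ball of radius $2h$ about the origin of $\mathbb R\times v^\perp$. With $\bar\theta=\nu^{-1}\sum_{t\le\nu}\theta_t$, the update returns the unit normal and offset of the half-space $\{T\le\bar\theta^\top W\}$.

Split the sample into four blocks of size $n'=\lfloor n/4\rfloor$, and let $\mathbb P$ denote an average over the block in use.

*Step 1.* Let $\tilde U$ be $1-U$ truncated at $\pm4M^2/\delta$, where $M$ is the moment bound for $U$ in Lemma 2. On block 1 compute
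$$\hat\zeta=\mathbb P\,\tilde UX,\qquad \hat B=\mathbb P\,\tilde U(XX^\top-I).$$
Let $\mathcal V$ be the span of $\hat\zeta$ and the $K$ eigenvectors of $\hat B$ with largest absolute eigenvalues. Take a minimal $\delta$-net of the pairs $(v,b)$ with $v\in\mathcal V$, $\|v\|=1$ and $|b|\le D$. On block 2, minimize the stump criterion $\mathbb P(1/2-\tilde U)1_S$ over intersections $S$ of $K$ half-spaces from the net.

*Step 2.* Set $h=h^*$. Update all the facets in parallel, with score $U$ and level $\exp(-h^{-3/2})$, and then halve $h$. Repeat until $h\le\{\log(n/q)\}^{-3/5}$, using equal disjoint parts of block 3 for the rounds. Call the final radius $h_0$, and put $h_j=2^{-j}h_0$.

*Step 3.* Treat each facet separately, holding the others at their values from Step 2. For every $J\ge0$ with $nh_J\ge q$, start from the result of Step 2 and make $J$ successive updates, with radii $h_0,\ldots,h_{J-1}$, score $V$ and level
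$$\kappa_J=C_1\{q/(nh_J)\}^{1/2}.$$
The update with radius $h_j$ uses $\lfloor n'2^{j-J}\rfloor$ observations from block 4 that have not been used for this $J$. Call the result $\hat\beta_k^J$. Finally, set $\hat\beta_k=\hat\beta_k^{\hat J}$, where $\hat J$ is the largest $J$ such that $\|\hat\beta_k^J-\hat\beta_k^j\|\le2h_j$ for all $j<J$.

Given $\hat\tau$, the procedure takes $O(N+nq^2)$ arithmetic operations, the same order as a least squares fit.

**Theorem 1.** *Assume (a)–(c) and $m\ge m_0$. Let $\hat\tau$ be independent of the sample, with $\hat\tau-\tau_0=O_p\{(q/N)^{1/2}\}$. For each $k$, let $\psi_k$ be any profile of $\mu-\tau_0$ on facet $k$, and let $r_k\in(0,1]$ satisfy*
$$nr_k\min\{1,\,m\psi_k^2(r_k)\}\ge q.\tag{3}$$
*Then, with probability tending to one and after relabelling,*
$$\|\hat\beta_k-\beta_k\|\le Cr_k\qquad(k=1,\ldots,K),$$
*where $C$ depends only on $(K,a)$.*

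The procedure does not use the $\psi_k$. If $\psi_k(t)=ct^{p_k}$, the error on facet $k$ is of order
$$q/n+(q/N)^{1/(2p_k+1)}.\tag{4}$$
The estimated polytope satisfies $P(\hat S\triangle S_0)\le C\sum_kr_k$. The next theorem shows that (4) is optimal, even when $\tau_0$ and the orders are known.

**Theorem 2.** *Suppose that some polytope satisfies (b) with strict inequalities. Fix $p_1,\ldots,p_K\ge0$, and let $\gamma$ be small enough that $\min(t,1)^{p_i}/2\ge\gamma e^{-1/t}$ for all $i$ and all $t>0$. Let $\mathcal F$ consist of the models satisfying (a)–(c) with $\tau_0=0$, $N(0,1/2)$ errors and profiles $t^{p_i}/2$. There is $c>0$ such that, for large $n$, every $m\ge1$, every $k$ and every estimator,*
$$\sup_{\mathcal F}P\Big[\min_i\|\hat\beta_i-\beta_k\|\ge c\big\{q/n+(q/N)^{1/(2p_k+1)}\big\}\Big]\ge1/2 .$$

*Remark 1.* Several ingredients are borrowed. Step 1 combines the spectral reduction of Vempala (2010) and Diakonikolas, Kane & Stewart (2018) with the stump of Mallik et al. (2011). Shrinking windows are used by Awasthi, Balcan & Long (2017), and a tilted hinge loss by Diakonikolas, Gouleakis & Tzamos (2019). The choice of $\hat J$ is the method of Lepski (1990). Our use of polynomials to separate zero from small positive values, here and in Theorem 5, parallels Wu & Yang (2019).

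### 2.3. Standard Regression Setting

With one response per covariate value, the same rate remains attainable. The cost of attaining it depends on the errors.

**Theorem 3.** *Let $m=1$, and keep the other assumptions of Theorem 1.*

*(i) If the errors are $N(0,\sigma^2)$ and independent of $X$, with $\sigma$ known, the conclusion of Theorem 1 holds for an estimator computed in $O(nq^2)$ operations.*

*(ii) For general errors, it holds for an estimator that replaces Step 1 by an exhaustive search over polytopes.*

### 2.4. An Estimator of $\tau_0$

A control group of size comparable to $N$ provides a suitable $\hat\tau$. Without one, set aside half of the sample and divide it into three equal parts.

On the first part, let $\tilde\tau$ be the empirical $(a/2)$-quantile of the replicate means. Cover the interval $\tilde\tau\pm4(am)^{-1/2}$ by a grid of spacing $\Delta=(q/N)^{1/2}$. On the second part, run Steps 1 and 2 at each grid value $\tau$. Lower each resulting offset by $a/(4K)$ to obtain a polytope $S_\tau$. Call $\tau$ *acceptable* if, on the third part,
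$$\mathbb P\,1_{S_\tau}\ge a/2,\qquad \mathbb P\,V(\tau)1_{S_\tau}\le(q/n)^{1/2}.$$
Let $\hat\tau$ be the smallest acceptable value, or $\tilde\tau$ if there is none. The grid has $O\{(n/q)^{1/2}\}$ points, so the computation is still polynomial.

**Theorem 4.** *If (a)–(c) hold and $m\ge m_0$, then $\hat\tau-\tau_0=O_p\{(q/N)^{1/2}\}$.*

### 2.5. To replicate or not to replicate

We study the need for replicates in two models of computation. A *statistical query algorithm* (Kearns, 1998) adaptively chooses functions of one observation $(X,Y_1,\ldots,Y_m)$, with values in $[-1,1]$, and receives their expectations up to a given tolerance. A *statistic of degree $\ell$* is a polynomial of total degree at most $\ell$ in the sampled covariates, whose coefficients are arbitrary functions of the responses. Kunisky, Wein & Bandeira (2019) discuss the scope of such statistics.

**Theorem 5.** *For every $\pi\in(0,1)$ and $A\ge1$ there are $K$, $a$ and $c>0$ with the following property. Fix $\gamma$ and $m$ with $1\le m\le c\gamma^{-1/2}$. There are binary-response models $P_O$ satisfying (a)–(c), indexed by the $q\times K$ matrices $O$ with orthonormal columns, in which the facet normals are the columns of $O$ and*
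$$P(S_0)=\pi,\qquad\tau_0=1/4,\qquad\mu\ge\tau_0+\gamma\ \text{ outside }S_0 .$$
*If $O$ is uniformly distributed and $q\to\infty$, the following hold.*

*(i) For any statistical query algorithm making at most $\exp(q^{1/3})$ queries of tolerance $q^{-A}$, there are valid answers under which its output, a unit vector $\hat w$, satisfies $E\|O^\top\hat w\|^2\to0$.*

*(ii) Let $P_0$ make the covariate and the response vector independent, with the same marginals as $P_O$. If $N\le q^A$, then uniformly over statistics $f$ of degree $q^{1/2}$,*
$$|E(E_Of)-E_0f|\le o(1)\{\operatorname{var}_0(f)\}^{1/2}.$$

Part (ii) concerns a task easier than estimation. A consistent estimate of $S_0$ would distinguish $P_O$ from $P_0$ through the mean response of fresh observations falling in it.

*Remark 2.* For these $(K,a)$, Theorems 1 and 5 place the critical number of replicates at order $\gamma^{-1/2}$. The barrier occurs even with a jump at the boundary and with, say, 99% of the population at baseline. By Theorem 3(ii) it is not statistical. The passage from matched moments to hardness is standard; see Damian et al. (2024) and Diakonikolas, Ren & Zarifis (2024). The new part is a construction that works for any baseline probability and withstands replication.

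*Remark 3.* The univariate simulations of Mallik et al. (2011) favoured covariate values over replicates. By (4), replication does not affect the rate at a fixed budget as long as $m\le(N/q)^{2p/(2p+1)}$. With many covariates and heteroscedastic errors, it is therefore reasonable to secure $m_0$ replicates first and spend the remaining budget on $n$.

## 3. Concluding Discussion

The results show that a baseline region can be estimated optimally and efficiently in high dimensions without modelling the response outside it. They have three main limitations. The design is Gaussian, which is used both in the spectral step and in the analysis of the windows. The number of facets is fixed, and the constants depending on $(K,a)$ come partly from compactness, so a practical implementation would need calibration. Finally, Theorem 5 is unconditional for the two classes of algorithms it names, but it is not a lower bound for all polynomial-time algorithms. Other designs, curved boundaries and confidence sets for $S_0$ are left open.

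## Appendix

### Proofs

We first give three auxiliary results. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(K,a)$. We use two elementary Gaussian facts. The probability of the symmetric difference of two half-spaces is at most a constant times the distance between their parameters. Also, a normal variable $\xi$, possibly constant but not identically zero, satisfies
$$P\{|\xi|\le t(E\xi^2)^{1/2}\}\le3t.\tag{5}$$

**Lemma 1.** *There are $a_1>0$ and a non-decreasing function $\varrho$ with $\varrho(0+)=0$, depending only on $(K,a)$, such that (b) implies the following.*

*(i) $P(X^k\in S_0)\ge a_1$, and $P\{|u_i(X^k)|\le t\}\le\varrho(t)$ for $i\neq k$.*

*(ii) Let $S$ be an intersection of $K$ half-spaces with offsets in $[-D,D]$. If $P(S\triangle S_0)\le t$, its parameters are, after relabelling, within $\varrho(t)$ of the $\beta_k$.*

*(iii) Let $e$ be a unit vector. If $|E(1_{S_0}e^\top X)|\le t$ and $|E[1_{S_0}\{(e^\top X)^2-1\}]|\le t$, then $|e^\top w_k|\le\varrho(t)$ for all $k$.*

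*Proof.* Each assertion involves at most $2K$ vectors, so by rotation we may work in $\mathbb R^{2K}$. There the parameters satisfying (b) form a compact set. The polytope has interior points and no redundant inequality. Hence its $K$ hyperplanes are distinct, and each carries a facet.

It follows that $E\,u_i^2(X^k)$ is positive for $i\ne k$. It is also continuous in the parameters, and so is bounded below. By (5), this gives the second part of (i). That part shows that $P(X^k\in S_0)$ is continuous in the parameters. Being positive, it too is bounded below.

By compactness, it suffices to prove (ii) and (iii) with $t=0$ and $\varrho(0)=0$. In (ii) we then have $S=S_0$, and every description of $S_0$ by half-spaces includes the $K$ that carry its facets.

In (iii), the function $f(y)=P(X\in S_0\mid e^\top X=y)$ is log-concave by Prékopa's theorem. Moreover, $f-P(S_0)$ is orthogonal, under the normal law, to all polynomials of degree at most two. Since $\{f>P(S_0)\}$ is an interval, some nonzero polynomial of this kind has a non-negative product with $f-P(S_0)$. Thus $f=P(S_0)>0$ almost everywhere. If $e^\top w_k\ne0$, however, $f$ tends to zero at one end of the line. $\square$

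**Lemma 2.** *For $0\le t\le1$,*
$$0\le Q(t)\le\min\{1,(m_0^2t)^{-1}\},\qquad 1-Q(t)\ge\min(1,m_0^2t)/36 .$$
*Suppose that $m^{1/2}|\tau-\tau_0|\le1$. Each score $R\in\{U(\tau),V(\tau)\}$ satisfies*
$$E(R^4\mid X)\le M^4,\qquad|E(R\mid X)-g(X)|\le\varepsilon,\qquad 0\le g\le5,\qquad g=0\text{ on }S_0,\tag{6}$$
*with the following choices.*

*(i) For $U$: $g=1-Q(\mu-\tau_0)$, $M=1+\sum_j3^j|\alpha_j|$ and $\varepsilon=C(m_0)|\tau-\tau_0|$.*

*(ii) For $V$: some $g\ge\min\{1,m^{1/2}(\mu-\tau_0)\}/5$, with $M=5$ and $\varepsilon=m^{1/2}|\tau-\tau_0|$.*

*Proof.* The bounds on $Q$ follow from its definition, and they give the bound on $1-Q$ when $m_0^2t\ge2$. Otherwise write $t=\sin^2\vartheta$ with $0\le m_0\vartheta\le\pi/\sqrt2$. Since $\sin y\ge y/3$ on $[0,\pi/\sqrt2]$,
$$1-Q(t)=\frac2{m_0^2}\sum_{i,j=1}^{m_0}\sin^2\{(i-j)\vartheta\}\ge\frac{(m_0^2-1)\vartheta^2}{27}\ge\frac{m_0^2t}{36}.$$
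Part (i) follows from conditional independence, which gives $E\{U(\tau)\mid X\}=1-Q(\mu-\tau)$.

For every $\tau$ we have $|V(\tau)|\le1+m^{1/2}|\bar Y'-\bar Y''|$. Hence $E(V^4\mid X)\le5^4$ and $E(|V|\mid X)\le4$. Let $e_\tau(X)$ be the conditional mean of the reciprocal of the denominator of $V(\tau)$. Independence and Jensen's inequality give
$$E\{V(\tau)\mid X\}=m^{1/2}(\mu-\tau)e_\tau,\qquad (3+m^{1/2}|\mu-\tau|)^{-1}\le e_\tau\le1.\tag{7}$$
Part (ii) follows on taking $g=m^{1/2}(\mu-\tau_0)e_\tau$. $\square$

The next lemma is the main step. It shows that an update halves the error whenever its level lies between the noise and the signal.

**Lemma 3.** *There are positive constants $s,L,c_0,C_0,h_{\max}$, depending only on $(K,a)$, with the following property. Let $h\le h'\le h_{\max}$, and suppose that*
$$\|(v,b)-\beta_k\|\le h,\qquad\|(v_i,b_i)-\beta_i\|\le h'\quad(i\ne k).$$
*Let $R$ satisfy (6) with $M\ge1$, and let $\Psi$ be a profile of $g$ on facet $k$. If*
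$$C_0\Big\{M\Big(\frac q{\nu h}\Big)^{1/2}+\varepsilon+e^{-c_0/h'^2}\Big\}\le\kappa\le c_0\Psi(c_0h),\tag{8}$$
*then the update is within $h/2$ of $\beta_k$ with probability at least $1-C_0/q$.*

*Proof.* We take $c_0\le1/5$ and $C_0\ge1$, so that (8) implies $\kappa\le1$ and $\nu h\ge q$. Write $(w,d)=\beta_k$, $\rho=w^\top v$ and $w_\perp=w-\rho v$. Then
$$u_k(X)=\rho(T-\theta_*^\top W),\qquad\theta_*=(d-\rho b,\,-w_\perp)/\rho .$$
For small $h_{\max}$ we have $\rho\ge1/2$ and $\|\theta_*\|\le2h$. If $\theta=(\theta',\theta'')$, the half-space $\{T\le\theta^\top W\}$ has parameter
$$(v-\theta'',\,b+\theta')/(1+\|\theta''\|^2)^{1/2}.$$
For small $h_{\max}$, this map is 2-Lipschitz on the ball of radius $2h$. It therefore suffices to prove that $\|\bar\theta-\theta_*\|<h/4$.

Put $g^*=g\,1(u_k>0)$ and
$$F(\theta)=E\big[\omega\{g^*(X)(\theta^\top W-T)_+-\kappa\,\theta^\top W\}\big].$$
This function is convex because $g^*\ge0$. The variables $T$ and $W$ are independent. Once $L$ is fixed and $Lh_{\max}\le1$, the probability $P(|T|\le Lh)$ lies between $ch$ and $Ch$.

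*The window.* For $0\le t\le h$, let $P_t$ be the law of $X=X^k+tw$, and put $f=P(X^k\in S_0)\ge a_1$. We choose the constants so that each of the following is at most $f/1000$:

1. $P_t(|T|>Lh)$;
2. the total variation distance between the laws of $Z$ under $P_t$ and under $P$;
3. $P_t(\{Z\in\Omega\}\triangle\{X^k\in S_0\})$.

For the first, $E_tT^2\le Ch^2$, so we take $L$ large. For the second, under $P_t$ the vector $Z$ is normal on $v^\perp$ with mean $(d+t)w_\perp$ and covariance $I-w_\perp w_\perp^\top$. Since $\|w_\perp\|\le h$, the distance is at most $Ch$.

For the third, choose $s$ with $K\varrho(2s)\le a_1/2000$. The differences $v_i^\top(bv+Z)-b_i-u_i(X^k)$, for $i\ne k$, have $L_2(P_t)$ norm at most $Ch'$. The two events agree if all these differences are at most $s$ in absolute value and all $|u_i(X^k)|$ exceed $2s$. Lemma 1(i) and Chebyshev's inequality give the bound for small $h_{\max}$.

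In particular, $P(Z\in\Omega)\ge0.998f$.

*Growth of $F$.* We claim that
$$F(\theta)-F(\theta_*)\ge c\kappa h^2\quad\text{if }\|\theta\|\le2h\text{ and }\|\theta-\theta_*\|\ge h/4.\tag{9}$$
Let $\xi=(\theta-\theta_*)^\top W$. The hinge at $\theta_*$ vanishes wherever $g^*>0$, so
$$F(\theta)-F(\theta_*)=E\{\omega g^*(\theta^\top W-T)_+\}-\kappa E(\omega\xi).\tag{10}$$
Put $\bar\xi=E(\xi\mid Z\in\Omega)$ and $\sigma^2=E(\xi^2\mid Z\in\Omega)$. By (5) and the lower bound on $P(Z\in\Omega)$, we have $\sigma\ge c_1h$ for a constant $c_1\in(0,1]$. If $\bar\xi\le-\sigma/1000$, the second term of (10) proves (9), as the first is non-negative.

Suppose now that $\bar\xi>-\sigma/1000$. Since $\Omega$ is convex, the conditional law of $\xi$ is log-concave. A log-concave variable is at least its mean with probability at least $1/e$, and its density is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5). Hence
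$$P(\xi\ge\sigma/1000\mid Z\in\Omega)\ge1/e-0.004>0.36 .$$
Indeed, the first fact suffices if $\bar\xi\ge\sigma/1000$, and otherwise the standard deviation exceeds $\sigma/2$.

Let $c_2=c_1/8000$ and $t\in[c_2h,2c_2h]$. By (1) and the three window bounds,
$$P_t\{\omega=1,\ \xi\ge\sigma/1000,\ g(X)\ge\Psi(t)\}\ge(0.36\times0.998-0.003-1/3)f\ge f/50 .$$
On this event, $\theta^\top W-T=\xi-t/\rho\ge4c_2h$. The density of $u_k(X)$ is bounded below on $[0,1]$. Integrating over $t$ therefore shows that the first term of (10) is at least $ch^2\Psi(c_2h)$. The second is at most $C\kappa h^2$ in absolute value. The right inequality in (8) now gives (9) if $c_0$ is small.

*Interference from other facets.* If $\omega=1$ and $i\ne k$, then
$$u_i(X)\le Lh-s+(|b|+1)h'+(w_i-v_i)^\top Z\le-s/2+(w_i-v_i)^\top Z$$
for small $h_{\max}$. Thus, within the window, $g\ne g^*$ only on an event determined by $Z$ whose probability is at most $K\exp\{-s^2/(8h'^2)\}$. Write $E_{t-1}$ for expectation given the first $t-1$ observations in (2). By Cauchy–Schwarz and the independence of $T$ and $Z$, for $c_0\le s^2/16$,
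$$|\{E_{t-1}G_t-\nabla F(\theta_t)\}^\top(\theta_t-\theta_*)|\le Ch^2(\varepsilon+e^{-c_0/h'^2}).\tag{11}$$

*The gradient steps.* Expanding $\|\theta_t-\eta G_t-\theta_*\|^2$ and summing gives the usual inequality (Zinkevich, 2003)
$$\frac1\nu\sum_tG_t^\top(\theta_t-\theta_*)\le\frac{2h^2}{\eta\nu}+\frac\eta{2\nu}\sum_t\|G_t\|^2.\tag{12}$$
The terms $\|G_t\|^2$ are bounded by the independent variables $1(|T_t|\le Lh)(|R_t|+1)^2\|W_t\|^2$. These have mean at most $CM^2hq$ and second moment at most $CM^4hq^2$. Their sum is therefore at most $CM^2\nu hq$, except with probability $C/(\nu h)\le C/q$. In that case the right side of (12) is at most $CMh^2\{q/(\nu h)\}^{1/2}$.

The martingale differences $(G_t-E_{t-1}G_t)^\top(\theta_t-\theta_*)$ have variance at most $CM^2h^3$. Their average is at most $Mh^2\{q/(\nu h)\}^{1/2}$ in absolute value, except with probability $C/q$. Combining these bounds with (11) and convexity,
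$$F(\bar\theta)-F(\theta_*)\le\frac1\nu\sum_t\nabla F(\theta_t)^\top(\theta_t-\theta_*)\le C\kappa h^2/C_0 .$$
For large $C_0$, (9) forces $\|\bar\theta-\theta_*\|<h/4$. $\square$

*Proof of Theorem 1.* We condition on $\hat\tau$. Choose $h^*\le h_{\max}$ so that
$$2C_0e^{-c_0/h^2}\le\exp(-h^{-3/2})\le(c_0/36)e^{-1/(c_0h)}\qquad(0<h\le h^*).\tag{13}$$
The bounds on random quantities below hold with probability tending to one.

*Step 1.* For any $t>0$, assumption (c) and Lemma 2 give
$$E\{Q(\mu-\tau_0)-1_{S_0}\}^2\le Kt+e^{2/t}C_*^{-4}.$$
Given $\delta$, choose $t$ and then $C_*$ so that this is at most $\delta^2$. Truncation changes the conditional mean of $1-U$ by at most $\delta$, and the use of $\hat\tau$ changes it by $o_p(1)$. Hence $E(\tilde U\mid X)$ is within $3\delta$ of $1_{S_0}$ in $L_2$.

Put $\zeta_0=E(1_{S_0}X)$ and $B_0=E\{1_{S_0}(XX^\top-I)\}$. Since $\tilde U$ is bounded, Bernstein's inequality on a $1/4$-net of the sphere shows that $\hat\zeta$ and $\hat B$ are within $O_p\{(q/n)^{1/2}\}$ of their means. Consequently
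$$\|\hat\zeta-\zeta_0\|\le4\delta,\qquad\|\hat B-B_0\|_{\rm op}\le5\delta .$$
The matrix $B_0$ has rank at most $K$, so the $(K+1)$th singular value of $\hat B$ is at most $5\delta$. Every unit vector $e\perp\mathcal V$ thus satisfies $|e^\top\zeta_0|\le4\delta$ and $|e^\top B_0e|\le10\delta$.

By Lemma 1(iii), each $w_k$ is within $\varrho(10\delta)$ of $\mathcal V$. Some candidate $S$ therefore has $P(S\triangle S_0)\le C\{\varrho(10\delta)+\delta\}$. The number of candidates is bounded, and the criterion of each is within $3\delta+o_p(1)$ of
$$E(1/2-1_{S_0})1_S=\{P(S\triangle S_0)-P(S_0)\}/2 .$$
The selected candidate satisfies the same bound with a larger $C$. By Lemma 1(ii), we can fix $\delta$ so that its parameters are within $h^*$ of the $\beta_k$. None of $h^*$, $\delta$ and $C_*$ depends on $\gamma$.

*Step 2.* Since $m_0^2\gamma\ge1$, the function $g$ in Lemma 2(i) has the profile $\Psi(t)=e^{-1/t}/36$ on every facet. Put $x=n/q$. There are $O(\log\log x)$ rounds, and each has $h\ge(\log x)^{-3/5}$. Uniformly over the rounds,
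$$M\{q/(\nu h)\}^{1/2}+\varepsilon=O_p(x^{-1/3}),\qquad\kappa\ge\exp\{-(\log x)^{9/10}\}.$$
Together with (13), this verifies (8) with $h'=h$. By Lemma 3 and induction, all facets are within $h_0$ at the end. Moreover $h_0\to0$, and
$$e^{-c/h_0^2}=o(q/n)\quad\text{for every fixed }c>0.\tag{14}$$

*Step 3.* Apply Lemma 3 with $h'=h_0$, $M=5$ and $\Psi=\min(1,m^{1/2}\psi_k)/5$. Every update used for $\hat\beta_k^J$ has $\nu h\ge nh_J/10$. Also $\varepsilon=O_p\{(q/n)^{1/2}\}$, which is of smaller order than $\{q/(nh_0)\}^{1/2}$. By (14), the left inequality in (8) holds for all $J$ if $C_1=20C_0$.

If $h_J\ge C_2r_k$, then (3) gives
$$\kappa_J\le C_1C_2^{-1/2}\min\{1,m^{1/2}\psi_k(r_k)\}.$$
For a large constant $C_2\ge1/c_0$, the right inequality in (8) therefore holds at all radii $h\ge h_J$.

Let $J^*$ be the largest $J$ with $h_J\ge C_2r_k$, or zero if there is none. It is among the values considered, because $nr_k\ge q$. There are $O(\log^2n)$ updates in all, and each update with $J\le J^*$ fails with probability at most $C_0/q$, given that its predecessors succeeded. Since $q\ge(\log n)^3$,
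$$\|\hat\beta_k^J-\beta_k\|\le h_J\qquad(J\le J^*).$$
It follows that $\hat J\ge J^*$ and $\|\hat\beta_k-\beta_k\|\le3h_{J^*}\le6C_2r_k$. $\square$

*Proof of Theorem 2.* In this proof constants may also depend on the $p_i$. Fix a polytope satisfying (b) strictly. Choose a set $\mathcal E$ of unit vectors orthogonal to $w_k$, at mutual distances at least $1/2$, with $\log|\mathcal E|\ge cq$. For $e\in\mathcal E$, replace $u_k$ by
$$u_e(x)=\{u_k(x)+re^\top x\}/(1+r^2)^{1/2}.$$
For small $r$, the resulting polytopes $S_e$ satisfy (b), and their $k$th normals are at least $r/3$ apart. Let $e$ be uniform on $\mathcal E$, and let $I$ be the mutual information between $e$ and the data. We use two subfamilies of $\mathcal F$.

For the first, put $\psi_i(t)=\min(t,1)^{p_i}/2$ for $t>0$ and $\psi_i(t)=0$ otherwise. Define
$$\mu_e=\max\Big[1(u_e>0)\,\psi_k\{\max(u_e,2u_k)\},\ \max_{i\ne k}\psi_i(u_i)\Big].$$
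Let $\mu_*$ be the same function with the first entry replaced by $\psi_k(2u_k)$. The two differ only where $|u_k(x)|\le r|e^\top x|$, and there by at most $\psi_k(2r|e^\top x|)$. Since $u_k(X)$ and $e^\top X$ are independent, $E(\mu_e-\mu_*)^2\le Cr^{2p_k+1}$. Hence $I\le CNr^{2p_k+1}$.

For the second, put $\mu_e=1_{S_e^c}/2$. Given $X$, the responses depend on $e$ only through $1\{u_e(X)>0\}$. Let $\lambda(X)$ be the proportion of $\mathcal E$ for which this indicator differs from $1\{u_k(X)>0\}$. The conditional entropy of the indicator is at most $2\lambda^{1/2}$, and $E(\lambda\mid u_k)=\Phi(-|u_k|/r)$. By Jensen's inequality,
$$I\le2nE\{\Phi(-|u_k|/r)^{1/2}\}\le Cnr .$$

Take $r$ to be a small multiple of $(q/N)^{1/(2p_k+1)}$ in the first family, and of $q/n$ in the second. By Fano's inequality, no rule identifies $e$ with probability above $1/(2K)$. Suppose that, with probability above $1/2$, some $\hat\beta_i$ were at distance less than $r/6$ from the true $k$th facet. Choosing $i$ at random and taking the nearest candidate would contradict that bound. The larger of the two values of $r$ gives the theorem. $\square$

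*Proof of Theorem 3.* For (i), use $V(\tau)=Y-\tau$ and
$$U(\tau)=\sum_j\alpha_j\sigma^jH_j\{(Y-\tau)/\sigma\},$$
where $H_j$ is the monic Hermite polynomial. The conditional mean of $U(\tau)$ is again $1-Q(\mu-\tau)$. Lemma 2 holds with a different constant $M$ for $U$, and the proof of Theorem 1 is unchanged.

For (ii), fix a small $\kappa>0$. Minimize $\mathbb P(Y-\hat\tau-\kappa)1_S$ over all intersections of $K$ half-spaces with offsets in $[-D,D]$. This class has Vapnik–Chervonenkis dimension $O(q)$, so the criterion is uniformly within $o_p(1)$ of $E(\mu-\tau_0-\kappa)1_S$. Now
$$E(\mu-\tau_0-\kappa)(1_S-1_{S_0})\ge\kappa\{P(S\triangle S_0)-2P(0<\mu-\tau_0<2\kappa)\}.$$
By (c) and Lemma 1(ii), a small enough $\kappa$ gives any prescribed accuracy $h^*$. Run Steps 2 and 3 with the score $Y-\hat\tau$, for which $g=\mu-\tau_0$. The proof of Theorem 1 applies once $h^*$ is chosen with $\gamma$ in place of $1/36$ in (13). $\square$

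*Proof of Theorem 4.* Let $\bar Y$ be the mean of the replicates and $t=2(am)^{-1/2}$. Chebyshev's inequality gives
$$P(\bar Y<\tau_0-t)\le a/4,\qquad P(\bar Y\le\tau_0+t)\ge3a/4.$$
Hence $|\tilde\tau-\tau_0|\le t$ with probability tending to one. Condition on such a value of $\tilde\tau$.

There is a grid point $\tau^*\in[\tau_0,\tau_0+\Delta)$. With probability tending to one, Steps 1 and 2 at $\tau^*$ locate all facets within $h_0$. Then $P(S_{\tau^*})\ge2a/3$, and a normal tail bound gives $P(S_{\tau^*}\setminus S_0)\le Ke^{-c/h_0^2}$. The conditional mean of $V(\tau^*)$ is non-positive on $S_0$ and at most 4 elsewhere. By (14), $E\{V(\tau^*)1_{S_{\tau^*}}\}\le o(q/n)$. Sampling errors are $O_p(n^{-1/2})$, so $\tau^*$ is acceptable with probability tending to one.

Next consider a grid point $\tau$ with $j\Delta\le\tau_0-\tau<(j+1)\Delta$, and condition on $S_\tau$. If $P(S_\tau)<a/4$, then $\tau$ is acceptable with probability at most $C/n$. Otherwise, (7) and $m^{1/2}(\tau_0-\tau)\le C$ give
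$$E\{V(\tau)1_{S_\tau}\}\ge cj(q/n)^{1/2}.$$
For $j$ at least a constant $j_0$, Chebyshev's inequality bounds the probability of acceptance by $C/(qj^2)$. These bounds sum to $o(1)$ over the grid. Thus $-j_0\Delta\le\hat\tau-\tau_0\le\Delta$ with probability tending to one. $\square$

*Proof of Theorem 5.* Fix an integer $J>8A$. Constants now depend on $(\pi,J)$, and $Z$ denotes a standard normal vector in $\mathbb R^K$.

*A polytope hidden from low moments.* Let $K=JK_0$, and divide the coordinates into $J$ groups of size $K_0$. Put $S=\{z:\max_kz_k\le d\}$, where $\Phi(d)^K=\pi$. This polytope satisfies (b) for some $a>0$.

Choose $B>0$ with $\pi^{(1+B)/J}<1/3$, and set
$$\varphi(y)=1+B\,1(y>d)-\chi(y)1(|y|\le1).$$
Here $\chi$ is the unique polynomial of degree below $J$ for which $E\{Z_1^j\varphi(Z_1)\}=EZ_1^j$ for $0\le j<J$. As $K_0\to\infty$, we have $d\to\infty$ and the coefficients of $\chi$ tend to zero. Fix $K_0$ so large that $d>1$, $\varphi\ge1/2$ and
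$$p_0=[1-(1+B)\{1-\Phi(d)\}]^{K_0}\le1/3 .$$
Let $f_i(z)=1$ if all coordinates in group $i$ are at most $d$, and $f_i(z)=-p_0/(1-p_0)$ otherwise. Each $f_i$ has mean zero under the product law with density $\prod_k\varphi(z_k)$ relative to that of $Z$. Define
$$G(z)=c'\prod_k\varphi(z_k)\Big\{1-\prod_{i=1}^Jf_i(z)\Big\}.$$
Then $G=0$ on $S$. For suitable constants $c',\epsilon_0>0$, we have $\epsilon_0\le G\le1$ outside $S$. A monomial of degree below $J$ omits at least one group. Hence, for every polynomial $H$ of degree below $J$,
$$E\{H(Z)G(Z)\}=c'EH(Z).\tag{15}$$

*Hiding it from replicates.* Take $c\le1/2$, so that $\gamma\le1/4$. Let $t_0,\ldots,t_m$ be the extremal points of the Chebyshev polynomial $T_m$, transferred to $[\gamma,1/2]$. Lagrange interpolation gives $R(0)=\sum_il_iR(t_i)$ for all polynomials $R$ of degree at most $m$. The $l_i$ sum to one and alternate in sign, so
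$$\sum_i|l_i|=T_m\Big(\frac{1+2\gamma}{1-2\gamma}\Big)\le\cosh(4m\gamma^{1/2}).$$
Write $\sum_il_i\delta_{t_i}=(1+\lambda)\nu_+-\lambda\nu_-$, where $\nu_\pm$ are probability measures and $2\lambda=\sum_i|l_i|-1$. For small $c$ we have $\lambda\le\epsilon_0$. Thus, for $z\notin S$,
$$\nu_z=\{1-G(z)\}(1+\lambda)\nu_++[G(z)-\lambda\{1-G(z)\}]\nu_-$$
is a probability measure on the $t_i$. It agrees with $\{1-G(z)\}\delta_0+G(z)\nu_-$ on polynomials of degree at most $m$.

We now use the theorem of Dvoretzky, Wald & Wolfowitz (1951). It states that finitely many non-negative measurable weights summing to one can be replaced by the indicators of a partition, while preserving their integrals under finitely many finite non-atomic signed measures. Apply it on $S^c$ to the weights $\nu_z(\{t_i\})$ and the measures $H\,dP$, where $H$ ranges over the monomials of degree below $J$. We obtain a measurable function $\vartheta$, zero on $S$ and with values in $[\gamma,1/2]$ elsewhere. By (15),
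$$E[H(Z)R\{\vartheta(Z)\}]=0\quad\text{if }\deg H<J,\ \ EH(Z)=0,\ \ \deg R\le m.\tag{16}$$
Under $P_O$, let the responses be conditionally independent Bernoulli variables with mean $\mu(x)=1/4+\vartheta(O^\top x)$.

*Correlations.* Let $\Lambda_O=dP_O/dP_0$ for one observation, and let $\Lambda_{O,j}$ be its component of Hermite degree $j$ in $x$. Put $b_j=E_0\Lambda_{O,j}^2$. We have $\Lambda_{O,0}=1$. The probability of each response vector is a polynomial of degree $m$ in $\vartheta$, so (16) gives $b_j=0$ for $1\le j<J$. The likelihood ratio depends on the responses only through their sum $y$, and therefore
$$\sum_{j\ge0}b_j=\sum_{y=0}^m\frac{E\{P_O(y\mid X)^2\}}{P_0(y)}\le m+1 .$$

Let $O'$ be an independent copy of $O$, and put $\xi=\|O^\top O'\|_{\rm op}\le1$. On Hermite components of degree $j$, the covariance between functions of $O^\top X$ and $O'^\top X$ is given by the $j$th tensor power of $O^\top O'$. Thus
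$$|E_0(\Lambda_{O,j}\Lambda_{O',j})|\le b_j\xi^j,$$
and components of different degrees are orthogonal. Put $\ell=q^{1/2}$. Each entry of $O^\top O'$ is distributed as a coordinate of a uniform unit vector, and has $L_\ell$ norm at most $(\ell/q)^{1/2}$. Hence $\|\xi\|_{L_\ell}\le\zeta$, where $\zeta=Kq^{-1/4}$.

*Part (ii).* Project the averaged likelihood ratio of the sample onto the statistics of degree $\ell$. For large $q$, the squared norm of the projection is at most
$$\sum_{j_1+\cdots+j_n\le\ell}b_{j_1}\cdots b_{j_n}E\xi^{j_1+\cdots+j_n}\le(1+m\zeta^J)^n\le\exp(K^Jq^{A-J/4})\to1 .$$
The projection has mean one under $P_0$, so its variance tends to zero. Cauchy–Schwarz proves (ii).

*Part (i).* Fix a query $f$. Let $\mathcal B=\{O:E_Of-E_0f>q^{-A}\}$ have probability $\alpha>0$. Cauchy–Schwarz and Hölder's inequality give
$$q^{-2A}\le\|E(\Lambda_O-1\mid O\in\mathcal B)\|_{L_2(P_0)}^2\le mE(\xi^J\mid O,O'\in\mathcal B)\le m\zeta^J\alpha^{-2J/\ell}.$$
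Since $J>8A$, this implies $\alpha\le e^{-\ell}$ for large $q$. The same bound holds for $-f$.

Condition on the algorithm's internal randomness, and consider the queries it makes when every answer is $E_0f$. All these answers are valid for $P_O$, except on a set of $O$ with probability at most $2\exp(q^{1/3}-q^{1/2})$. They produce an output that does not depend on $O$. Therefore $E\|O^\top\hat w\|^2\le K/q+o(1)$. $\square$
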